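\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert #1\rVert_{T}}

\title{Federated Learning with Normalized Update Reaggregation:\\
A Counterexample and a Short Corrected Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedMRUR is a federated learning method that combines client momentum with a
server step whose length is the mean length of the client updates. Its main
theorem (An, Shen, Hu and Luo, NeurIPS 2023) asserts the rate
$O(1/\sqrt{SKT})$ for smooth non-convex problems, with $S$ clients per round,
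$K$ local steps and $T$ rounds. We cannot give a simpler proof of that theorem
at full strength, because it is false. On a convex one-dimensional problem
with exact gradients, FedMRUR passes the minimizer and climbs forever, however
small the learning rates are. We prove a corrected theorem from two short
lemmas. Under the original assumptions, FedMRUR reaches a root-mean-square
gradient norm of $(\sigma_g^2+\sigma_l^2/K)^{1/2}+o(1)$, where $\sigma_g^2$
measures heterogeneity and $\sigma_l^2$ gradient noise. For momentum
coefficient $\alpha$, this level is optimal up to a factor $1-\alpha$. The same
proof shows that changing one term of the momentum update removes the
residual error while keeping the normalized step. With cyclic partial
participation, the modified method attains the leading rate $O(1/\sqrt{SKT})$.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model by repeatedly averaging
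updates computed by a few clients on their own data \cite{fedavg}. When the
data differ, these updates partly cancel, and their average is much shorter
than a typical one of them \cite{fednnnn,charles}. FedMRUR \cite{fedmrur}
responds by stretching the average to the mean length of the updates. The
stretched vector serves as the server step and also as the momentum of the
next round. Theorem~1 of \cite{fedmrur} claims that this method converges with
a linear speedup in $S$ and $K$.

The second use of the stretched vector breaks the claim. Clients that disagree
keep the vector long even at a stationary point. In one dimension, a long
momentum term can then fix the sign of the next average, which is stretched
again. The momentum never decays, and a moderate opposing gradient cannot
reverse it.

Our analysis isolates this effect. After a standard change of variables,
FedMRUR is stochastic gradient descent (SGD) with a bias, and the stretch
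appears as one explicit term of the bias. We measure all errors in a single
$L^2$ seminorm, averaged over rounds and clients. Momentum and client drift
are then each controlled by one triangle inequality, and no recursion has to be
unrolled. The contributions are the following.
\begin{itemize}
\item We disprove both conclusions of \cite[Theorem 1]{fedmrur}, the weighted
inequality and the rate, under partial participation and with the learning
rates prescribed there (Theorem~\ref{thm:counter}).
\item We prove a bound for unmodified FedMRUR whose non-vanishing term is
optimal up to a factor $1-\alpha$ (Theorem~\ref{thm:main}). The proof uses two
elementary lemmas, against seven in \cite{fedmrur}, and no outside
convergence result.
\item We give a compensated momentum rule for which the same proof yields
convergence. It has the leading rate $O(1/\sqrt{SKT})$ under cyclic
participation. Under uniform sampling it has the usual additional sampling term.
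\end{itemize}

\section{Related Work}

\textbf{Client momentum.}
FedMRUR builds on FedCM \cite{fedcm} and on MoFedSAM \cite{mofedsam}, which
adds the sharpness-aware perturbation of \cite{sam}. The argument in
\cite{fedmrur} follows that of \cite{mofedsam}. Cheng \textit{et al.}
\cite{cheng} analyze FedCM under full participation without a heterogeneity
bound, and Xiao \textit{et al.} \cite{fedvssam} treat a sharpness-aware variant
under partial participation. These four analyses concern plain averaging, so
they do not cover FedMRUR. Our change of variables is the auxiliary sequence
for the heavy-ball method \cite{ghadimi,yang}, used in distributed training in
\cite{yu,fedcm}. Our descent lemma is the standard one for biased SGD
\cite{ajalloeian}.

\textbf{Aggregation scheme.}
The stretched average appears earlier in FedNNNN, by Nagura \textit{et al.}
\cite{fednnnn}. Other nonlinear operations are known to obstruct convergence,
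including signs \cite{karimireddy}, clipping \cite{koloskova} and broad classes
of non-affine aggregation rules \cite{boudou}. Our example is in the same
spirit, but it relies on the feedback between stretching and momentum. We know
of no earlier counterexample to, or correction of, \cite[Theorem 1]{fedmrur}.
Our repair is a form of error feedback \cite{seide,karimireddy}, with the
error stored in the momentum vector.

\textbf{Client participation.}
Wang and Ji \cite{wangji} showed for a generalized FedAvg that the sampling
error leaves the leading term when all clients participate equally over each
cycle; see also Cho \textit{et al.} \cite{cho}. We use their cancellation for
the cyclic case.

\section{Methodology}

We fix the problem first, and then state FedMRUR together with its modification.

\subsection{Problem setup}

There are $N\ge2$ clients, and the goal is to minimize
$F=\frac1N\sum_{p=1}^N F_p$ over $\mathbb R^m$. As in the analysis of
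\cite{fedmrur}, $F_p$ is the loss $f_p$ of client $p$ plus a smooth
regularizer. We assume $F^*=\inf F>-\infty$ and write $F^0=F(w^0)$. The set
$S_t$ of the $S$ clients active in round $t$ is chosen in one of two ways.
\begin{itemize}
\item \emph{Uniform:} $S_t$ is a uniformly random $S$-subset, independent of
the past.
\item \emph{Cyclic:} $N=MS$, and the clients are split in advance into $M$
groups of size $S$ that are visited in turn.
\end{itemize}

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean. A bar denotes the mean
over active clients: $\bar X^t=\frac1S\sum_{p\in S_t}X_p^t$.

\subsection{FedMRUR Algorithm}

\begin{algorithm}[ht]
\caption{FedMRUR ($\chi=1$) and its compensated version ($\chi=0$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w^0$; $\alpha\in(0,1]$; $\rho\ge0$;
$\eta_l,\eta_g>0$; $K,T\ge1$. Set $u^0=0$.
\FOR{$t=0,\dots,T-1$}
\FOR{$p\in S_t$, starting from $w_p^{t,0}=w^t$}
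\FOR{$k=0,\dots,K-1$}
\STATE Choose $\tilde w_p^{t,k}$ with $\|\tilde w_p^{t,k}-w_p^{t,k}\|\le\rho$,
and draw a stochastic gradient $g_p^{t,k}$ of $F_p$ there.
\STATE $w_p^{t,k+1}=w_p^{t,k}-\eta_l(\alpha g_p^{t,k}+u^t)$.
\ENDFOR
\STATE $\Delta_p^t=(w^t-w_p^{t,K})/(K\eta_l)$.
\ENDFOR
\STATE $\Delta^{t+1}=d_t\bar\Delta^t$, where
$d_t=\sum_{p\in S_t}\|\Delta_p^t\|\big/\|\sum_{p\in S_t}\Delta_p^t\|$
($d_t=1$ if $\bar\Delta^t=0$).
\STATE $w^{t+1}=w^t-\eta_g\Delta^{t+1}$.
\STATE $u^{t+1}=\Delta^{t+1}-\alpha\Delta^{t+1}$ if $\chi=1$; \quad
$u^{t+1}=\bar\Delta^t-\alpha\Delta^{t+1}$ if $\chi=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} allows any perturbation of length at most $\rho$, which
includes the sharpness-aware one. The scaling of $\Delta_p^t$ is the one used
in \cite[Lemma 7]{fedmrur} and in MoFedSAM. The pseudocode of \cite{fedmrur}
prints $\Delta_p^t=w_p^{t,K}-w^t$ instead. Appendix~\ref{app:counter} shows
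that the claimed theorem also fails for that definition, with either sign.

\textbf{Compensated momentum.}
Let $e^t=\Delta^{t+1}-\bar\Delta^t$ be the stretch. The two momentum rules can
be written together as
\begin{equation}\label{eq:rule}
u^{t+1}+\alpha\Delta^{t+1}=\bar\Delta^t+\chi e^t .
\end{equation}
Both versions take the full normalized step and exchange messages of the same
size. The compensated version repays the stretch in later rounds.

\section{Convergence Analysis}

We work under the three assumptions of \cite{fedmrur}, where the smoothness
constant $\Lambda$ is written $L+r$.

\begin{assumption}\label{as:smooth}
Each $\nabla F_p$ is $\Lambda$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:noise}
Given everything that precedes its draw, $g_p^{t,k}$ has mean
$\nabla F_p(\tilde w_p^{t,k})$ and variance at most $\sigma_l^2$.
\end{assumption}

\begin{assumption}\label{as:het}
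$\|\nabla F_p(w)-\nabla F(w)\|\le\sigma_g$ for all $p$ and $w$.
\end{assumption}

Under uniform sampling, our proof needs Assumption~\ref{as:het} only in mean
square over $p$.

The statement in \cite[Theorem 1]{fedmrur} has two parts. The first is that,
for small enough learning rates,
\begin{equation}\label{eq:claim1}
\frac{1}{\sum_t d_t}\sum_{t}\E\|\nabla F(w^t)\|^2d_t
\le\frac{F^0-F^*}{C\alpha\eta_g\sum_t d_t}+\Phi .
\end{equation}
Here $C>0$ is a constant determined by a step-size condition, and $\Phi$ is an
explicit polynomial in which every term has a factor $\eta_l$ or $\eta_g$. The
second part, in the form of \cite[Theorem 9]{fedmrur} and its proof, is that
the schedule
\begin{equation}\label{eq:schedule}
\eta_g=\Theta\Big(\sqrt{SK/T}\Big),\qquad
\eta_l=\Theta\Big(\frac1{\sqrt{ST}K\Lambda}\Big),\qquad
\rho=\Theta\Big(\frac1{\sqrt T}\Big)
\end{equation}
gives
\begin{equation}\label{eq:claim2}
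\frac1T\sum_{t}\E\|\nabla F(w^t)\|^2
=O\Big(\frac1{\sqrt{SKT}}+\frac{\sqrt K}{ST}+\frac1{\sqrt KT}\Big).
\end{equation}

\begin{thm}[Counterexample]\label{thm:counter}
Let $0<\alpha<1$, $0<s<1-\alpha$ and
$\kappa=\min\{s/3,(1-\alpha-s)/4\}$. Let $N$ be even and
$N/(1+\kappa)\le S\le N$. On $\mathbb R$, define
\[
F_p(w)=h(w)+b_pw,\qquad h(0)=0,\qquad h'(w)=\max\{-s,\min\{s,w\}\},
\]
with $b_p=1$ for half of the clients and $b_p=-1$ for the rest. With exact
gradients, Assumptions \ref{as:smooth}--\ref{as:het} hold for
$\Lambda=\sigma_g=1$ and $\sigma_l=0$. Run FedMRUR from $w^0=s$, with any
$\eta_g>0$ and with $\rho+2K\eta_l\le\kappa$. Then, for every choice of the
sets $S_t$ and all $t\ge0$,
\[
w^t\le s-\tfrac12\alpha\eta_g t,\qquad 1\le d_t\le\frac2{\alpha\kappa}.
\]
In particular $|F'(w^t)|=s$ for all $t\ge4/(\alpha\eta_g)$, and both
\eqref{eq:claim1} and \eqref{eq:claim2} are false.
\end{thm}

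\begin{remark}
One instance is $\alpha=0.1$ (the value in the experiments of \cite{fedmrur}),
$s=1/2$, $N=12$ and $S=11$, with any $K$. Under \eqref{eq:schedule}, the mean
squared gradient tends to $1/4$. The argument in \cite{fedmrur} has two
relevant gaps. Its Lemma~6 replaces $\Delta^t$ by the gradient, although in our
example they eventually have opposite signs. Its Lemma~8 moves $d_t$ outside
an expectation over the samples that determine $d_t$.
\end{remark}

We turn to what is true. Put $\sigma^2=\sigma_g^2+\sigma_l^2/K$, and define
\[
\begin{array}{lll}
\text{uniform:}&
\nu^2=\dfrac{\sigma_l^2}{SK}+\dfrac{N-S}{N-1}\,\dfrac{\sigma_g^2}{S},\quad&
\varepsilon=\Lambda\big(K\eta_l+\eta_g/\alpha\big);\\[3mm]
\text{cyclic:}&
\nu^2=\dfrac{\sigma_l^2}{SK},&
\varepsilon=\Lambda\big(K\eta_l+\eta_g/\alpha+2M\eta_g\big).
\end{array}
\]

\textbf{Proof sketch.}
By \eqref{eq:rule}, the point $w^t-\eta_gu^t/\alpha$ moves by $-\eta_g$ times
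the sum of the averaged stochastic gradient and $\chi e^t/\alpha$. The size of
$e^t/\alpha$ is at most the spread of the client gradients, which is about
$\sigma$. The momentum, the drift and the stretch are all bounded through one
scalar $H$. The descent inequality then gives a linear inequality for $H$,
which we solve. Appendix~\ref{app:main} has the complete proof.

\begin{thm}[Corrected theorem]\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold and let
$\varepsilon\le1/5$. If $\chi=0$, assume also that $\alpha\le1/2$. Then
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Big(\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w^t)\|^2\Big)^{1/2}
\le\chi\sigma+2A+5\Lambda\rho+10\varepsilon\sigma,
\qquad
A^2=\frac{2(F^0-F^*)}{\eta_gT}+2\Lambda\eta_g\nu^2 .
\end{equation}
Under \eqref{eq:schedule}, with $\alpha$ and the problem constants fixed and
$T$ so large that $\varepsilon\le1/5$, the quantity
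$\frac1T\sum_{t<T}\E\|\nabla F(w^t)\|^2$ is therefore at most
\begin{align}
&\sigma_g^2+\sigma_l^2/K+o(1)\quad(T\to\infty)
&&\text{for FedMRUR},\label{eq:r1}\\
&O\Big(\frac1{\sqrt{SKT}}+\frac{N-S}{N-1}\,\sigma_g^2\sqrt{\frac K{ST}}
+\frac{SK}T\Big)
&&\text{for $\chi=0$, uniform},\label{eq:r2}\\
&O\Big(\frac1{\sqrt{SKT}}+\frac{N^2K}{ST}\Big)
&&\text{for $\chi=0$, cyclic}.\label{eq:r3}
\end{align}
\end{thm}

\begin{remark}
In Theorem~\ref{thm:counter} we have $\sigma=1$, and $s$ can be arbitrarily
close to $1-\alpha$. For FedMRUR, the coefficient of the term $\chi\sigma$ in
\eqref{eq:main} therefore cannot be lowered below $1-\alpha$. At $\alpha=0.1$,
the best possible coefficient lies between $0.9$ and $1$.
\end{remark}

\begin{remark}
The middle term of \eqref{eq:r2} is the cost of sampling clients independently
in each round. It also occurs in the partial-participation rate of
\cite{mofedsam}. The polynomial $\Phi$ of \cite{fedmrur} contains it as
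$4\alpha\Lambda\eta_g\sigma_g^2/(CS)$, although it is missing from
\eqref{eq:claim2}. It vanishes if $S=N$ or $\sigma_g=0$, and \eqref{eq:r3}
avoids it with only $S$ active clients per round.
\end{remark}

\section{Conclusion}

The published convergence theorem for FedMRUR is false, because feeding the
stretched update back as momentum creates a bias that small learning rates do
not remove. One short argument bounds this bias almost sharply, and also shows
that a compensated momentum rule converges.

\textbf{Limitations.}
Theorem~\ref{thm:main} is a replacement for the original claim and is weaker
in several respects. The vanishing rates concern a modified algorithm. They
are unweighted, so they show no gain from $d_t>1$, and their lower-order terms
exceed those in \eqref{eq:claim2}. We need $\eta_g=O(\alpha/\Lambda)$, which
is more restrictive for small $\alpha$ than the range in \cite{fedmrur}. Like
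\cite{fedmrur}, we assume an unbiased gradient at the perturbed point, which can
fail if one minibatch is used for both the perturbation and the step. Finally,
our example is a worst case. We ran no experiments and do not dispute those in
\cite{fedmrur}.

\appendix

\section{Proof for the Counterexample}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Here $F=h$ is convex and $F^*=0$. In the notation of \cite{fedmrur}, $L=1$ and
the regularizer is constant, so $r=0$. Each $S_t$ contains at least $S-N/2$
clients of each sign. Hence the mean $\bar b^t$ of $b_p$ over $S_t$ satisfies
\begin{equation}\label{eq:balance}
|\bar b^t|\le(N-S)/S\le\kappa .
\end{equation}
Since $|F_p'|\le2$, induction on $t$ gives $|u^t|\le2(1-\alpha)$,
$|\Delta_p^t|\le2$ and $|\Delta^{t+1}|\le2$. Every gradient in round $t$ is
thus evaluated within $\rho+2K\eta_l\le\kappa$ of $w^t$, and so
\[
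\Delta_p^t=u^t+\alpha(b_p+y_p^t),\qquad
|y_p^t|\le s,\qquad |y_p^t-h'(w^t)|\le\kappa,
\]
where $y_p^t=\frac1K\sum_k h'(\tilde w_p^{t,k})$.

\emph{The update stays long.} If $b_p\ne b_q$, then
$|\Delta_p^t|+|\Delta_q^t|\ge|\Delta_p^t-\Delta_q^t|\ge2\alpha(1-\kappa)$.
By \eqref{eq:balance}, $S_t$ contains at least $(1-\kappa)S/2$ disjoint such
pairs. As $\kappa<1/4$,
\begin{equation}\label{eq:long}
\frac1S\sum_{p\in S_t}|\Delta_p^t|\ge\alpha(1-\kappa)^2
\ge\alpha(1-2\kappa)\ge\frac\alpha2 .
\end{equation}

\emph{The update never changes sign.} We show that
$\bar\Delta^t\ge\alpha\kappa$ for all $t$. For $t=0$ we have $u^0=0$ and
$h'(w^0)=s$, so $\bar\Delta^0\ge\alpha(s-2\kappa)\ge\alpha\kappa$. If
$\bar\Delta^{t-1}>0$, then \eqref{eq:long} gives
$\Delta^t\ge\alpha(1-2\kappa)$, and therefore
\[
\bar\Delta^t\ge(1-\alpha)\alpha(1-2\kappa)-\alpha(\kappa+s)
\ge\alpha(1-\alpha-s-3\kappa)\ge\alpha\kappa .
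\]
It follows that $\Delta^{t+1}\ge\alpha/2$ and $1\le d_t\le2/(\alpha\kappa)$
for all $t$. This gives the bound on $w^t$, and $w^t\le-s$ once
$t\ge4/(\alpha\eta_g)$.

\emph{The claims fail.} Fix $K$, $S$, $N\ge12$ and $\alpha\le1/2$, use
\eqref{eq:schedule}, and let $T\to\infty$. Eventually
$\rho+2K\eta_l\le\kappa$, and the upper bounds on the learning rates in
\cite{fedmrur} hold. The remaining condition there, written out at the end of
the proof of its Lemma~8, becomes
$\frac34-\frac{2(1-\alpha)}{KN}-o(1)>C$. It holds with $C=1/2$. The right
sides of \eqref{eq:claim1} and \eqref{eq:claim2} tend to $0$. But
$|F'(w^t)|=s$ in all but $O(\sqrt T)$ rounds, on every sample path. So the left
side of \eqref{eq:claim2} tends to $s^2$. The left side of \eqref{eq:claim1} is
at least $\alpha\kappa s^2/2-o(1)$, whether or not the expectation covers the
weights.
\end{proof}

\textbf{The unscaled update.}
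Suppose instead that $\Delta_p^t=\pm(w_p^{t,K}-w^t)$. Then
$\Delta_p^t=c\,(u^t+\alpha(b_p+y_p^t))$ with $|c|=K\eta_l$, and the same
induction gives $|\Delta^{t+1}|\le2|c|$. Under \eqref{eq:schedule}, the server
travels a total distance of at most $2TK\eta_l\eta_g\le B$, where $B$ does not
depend on $T$. Start from $w^0=1+B$. Then $w^t\ge1$ and $F'(w^t)=y_p^t=s$ in
every round. For large $T$ we also have
$\bar\Delta^t/c\ge\alpha(s-\kappa)-2|c|\ge\alpha\kappa$, so
$d_t\le2/(\alpha\kappa)$. Both claims fail as before.

\textbf{Low participation and nonnegative losses.}
The sets $S_t$ entered the proof only through $|\bar b^t|\le\kappa$. The
example thus works for every even $N$ under cyclic participation with $S=2$,
if each group has one client of each sign. The losses can also be made
nonnegative. Given $T$, choose $B'\ge s$ such that the whole run stays in
$[-B',B']$. Add $\frac12\max\{|w|-B',0\}^2$ and a large common constant to each
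$F_p$. This changes neither the run nor $\Lambda$, $\sigma_g$ and $F^0-F^*$.

\section{Proof for Convergence Analysis}\label{app:main}

For random vectors $X_p^t$, define the $L^2$ seminorm
\[
\nm{X_p^t}=\Big(\frac1T\sum_{t=0}^{T-1}\E\,\frac1S\sum_{p\in S_t}
\|X_p^t\|^2\Big)^{1/2}.
\]
The indices $t$ and $p$ inside $\nm{\cdot}$ are dummy variables, and a vector
without the index $p$ is regarded as constant in $p$. We use the triangle
inequality and two elementary facts. The mean over $p\in S_t$ of $X_p^t$, or of
$\|X_p^t\|$, has seminorm at most $\nm{X_p^t}$. Also,
$\nm{X_p^t-\bar X^t}\le\nm{X_p^t-Y^t}$ for any $Y^t$.

Split each stochastic gradient into the global gradient, heterogeneity, noise
and drift:
\begin{gather*}
g_p^{t,k}=\nabla F(w^t)+\zeta_p^t+n_p^{t,k}+\beta_p^{t,k},\qquad
\zeta_p^t=\nabla F_p(w^t)-\nabla F(w^t),\\
n_p^{t,k}=g_p^{t,k}-\nabla F_p(\tilde w_p^{t,k}),\qquad
\beta_p^{t,k}=\nabla F_p(\tilde w_p^{t,k})-\nabla F_p(w^t).
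\end{gather*}
Given the past and $S_t$, the vectors $\zeta_p^t$ are fixed. By
Assumption~\ref{as:noise}, the $n_p^{t,k}$ then have mean zero and are mutually
orthogonal in $L^2$. Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:beta}
\|\beta_p^{t,k}\|\le\Lambda\|\tilde w_p^{t,k}-w^t\| .
\end{equation}
Set
\[
G=\nm{\nabla F(w^t)},\qquad \delta=\max_{0\le k<K}\nm{\beta_p^{t,k}},\qquad
H=G+\sigma+\delta .
\]
These numbers are finite. Indeed, gradients grow at most linearly and
$\|\Delta^{t+1}\|\le\frac1S\sum_{p\in S_t}\|\Delta_p^t\|$, so all iterates are
square integrable by induction.

The first lemma bounds the momentum, the step, the drift and the stretch.

\begin{lem}\label{lem:size}
For either momentum rule, with $\alpha\le1/2$ if $\chi=0$,
\[
\nm{u^t}\le(1-\alpha)H,\qquad \nm{\Delta^{t+1}}\le H,\qquad
\delta\le\Lambda\rho+\Lambda K\eta_lH,\qquad
\nm{e^t}\le\alpha(\sigma+\delta).
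\]
\end{lem}

\begin{proof}
For $0\le k\le K$, let $Q_p^{t,k}=\frac1K\sum_{j<k}g_p^{t,j}$. The local steps
give
\begin{equation}\label{eq:local}
w^t-w_p^{t,k}=K\eta_l\big(\alpha Q_p^{t,k}+\tfrac kKu^t\big),\qquad
\Delta_p^t=\alpha Q_p^{t,K}+u^t .
\end{equation}
By orthogonality,
$\nm{\frac1K\sum_{j<k}(\zeta_p^t+n_p^{t,j})}^2
\le\sigma_g^2+\sigma_l^2/K=\sigma^2$. Hence
\begin{equation}\label{eq:Q}
\nm{Q_p^{t,k}-\tfrac kK\nabla F(w^t)}\le\sigma+\delta,\qquad
\nm{Q_p^{t,k}}\le H .
\end{equation}
Both rules satisfy $\|u^{t+1}\|\le(1-\alpha)\|\Delta^{t+1}\|$. For $\chi=0$,
this is because $u^{t+1}=(1/d_t-\alpha)\Delta^{t+1}$ with $d_t\ge1$ and
$\alpha\le1/2$. Since $u^0=0$,
\[
\nm{u^t}\le(1-\alpha)\nm{\Delta^{t+1}}\le(1-\alpha)\nm{\Delta_p^t}
\le(1-\alpha)\big(\alpha H+\nm{u^t}\big).
\]
Rearranging gives $\nm{u^t}\le(1-\alpha)H$, and then
$\nm{\Delta^{t+1}}\le\alpha H+\nm{u^t}\le H$. In the same way,
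\eqref{eq:local} gives $\nm{w_p^{t,k}-w^t}\le K\eta_lH$, and \eqref{eq:beta}
yields the bound on $\delta$.

Finally, either $e^t=0$ or
$\|e^t\|=\frac1S\sum_{p\in S_t}\|\Delta_p^t\|-\|\bar\Delta^t\|$. In both
cases $\|e^t\|\le\frac1S\sum_{p\in S_t}\|\Delta_p^t-\bar\Delta^t\|$. Taking
$Y^t=\alpha\nabla F(w^t)+u^t$ and using \eqref{eq:Q}, we obtain
$\nm{e^t}\le\nm{\Delta_p^t-Y^t}\le\alpha(\sigma+\delta)$.
\end{proof}

The second lemma is the descent inequality for SGD with a bias.

\begin{lem}\label{lem:descent}
Let $\Lambda\eta_g\le1/2$, $z^0=w^0$ and
$z^{t+1}=z^t-\eta_g(\nabla F(w^t)+a^t+\xi^t)$, with $\nm{a^t}<\infty$. Suppose
that $\nm{\xi^t}\le\nu$, that $z^t$ is determined by the rounds before $t$, and
that $\xi^t$ has mean zero given those rounds. Then
\[
G\le A+\nm{a^t}+2\Lambda\nm{z^t-w^t}.
\]
\end{lem}

\begin{proof}
Write $x^t=\nabla F(z^t)$ and $v^t=\nabla F(w^t)+a^t$. Smoothness and
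$\E\langle x^t,\xi^t\rangle=0$ give
\begin{align*}
\E F(z^{t+1})-\E F(z^t)
&\le-\eta_g\E\langle x^t,v^t\rangle
+\Lambda\eta_g^2\,\E\big(\|v^t\|^2+\|\xi^t\|^2\big)\\
&\le\frac{\eta_g}2\,\E\big(\|v^t-x^t\|^2-\|x^t\|^2\big)
+\Lambda\eta_g^2\,\E\|\xi^t\|^2 .
\end{align*}
Summing over $t$ and using $F\ge F^*$ yields
$\nm{x^t}^2\le A^2+\nm{v^t-x^t}^2$. It remains to note that
$\nm{v^t-x^t}\le\nm{a^t}+\Lambda\nm{z^t-w^t}$ and
$G\le\nm{x^t}+\Lambda\nm{z^t-w^t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis $\varepsilon\le1/5$ implies $\Lambda\eta_g\le1/2$. Let
$z^t=w^t-\eta_gu^t/\alpha$. By \eqref{eq:rule} and \eqref{eq:local},
\begin{equation}\label{eq:z}
z^{t+1}-z^t=-\frac{\eta_g}\alpha\big(\bar\Delta^t+\chi e^t-u^t\big)
=-\eta_g\big(\nabla F(w^t)+a^t+\bar\zeta^t+n^t\big),
\end{equation}
where $n^t=\frac1K\sum_k\bar n^{t,k}$ and
$a^t=\frac1K\sum_k\bar\beta^{t,k}+\chi e^t/\alpha$. Orthogonality and
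Lemma~\ref{lem:size} give
\[
\nm{n^t}^2\le\frac{\sigma_l^2}{SK},\qquad
\nm{a^t}\le\chi\sigma+2\delta,\qquad
\nm{z^t-w^t}\le\frac{\eta_g}\alpha H .
\]

\emph{Uniform sampling.} The $N$ vectors $\zeta_p^t$ sum to zero. Given the
past, their mean over a uniform $S$-subset therefore has expectation zero and
second moment
$\frac{N-S}{S(N-1)}\cdot\frac1N\sum_p\|\zeta_p^t\|^2$. It is also orthogonal to
$n^t$. So Lemma~\ref{lem:descent} applies with $\xi^t=\bar\zeta^t+n^t$.
Inserting the bound on $\delta$, we get
\begin{equation}\label{eq:G}
G\le A+\chi\sigma+2\Lambda\rho+2\varepsilon H .
\end{equation}

\emph{Cyclic participation.} Let $t'=M\lfloor t/M\rfloor$ be the start of the
current cycle, and let
$\phi_t=\frac1S\sum_{p\in S_t}\nabla F_p-\nabla F$, so that
$\bar\zeta^t=\phi_t(w^t)$. The functions $\phi_t$ are $2\Lambda$-Lipschitz, are
bounded by $\sigma_g$, and sum to zero over each cycle. Put
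\[
\hat z^t=z^t+\eta_g\sum_{j=t'}^{t-1}\phi_j(w^{t'}),\qquad
\hat a^t=a^t+\phi_t(w^t)-\phi_t(w^{t'}).
\]
Then \eqref{eq:z} becomes
$\hat z^{t+1}-\hat z^t=-\eta_g(\nabla F(w^t)+\hat a^t+n^t)$. This includes the
last round of a cycle, where the completed sum is zero. Since $w^t-w^{t'}$ is a
sum of fewer than $M$ consecutive server steps, Lemma~\ref{lem:size} gives
$\nm{w^t-w^{t'}}\le M\eta_gH$. Using also $\sigma_g\le H$,
\[
\nm{\hat a^t}\le\chi\sigma+2\delta+2\Lambda M\eta_gH,\qquad
\nm{\hat z^t-w^t}\le(1/\alpha+M)\eta_gH .
\]
Lemma~\ref{lem:descent}, applied to $\hat z^t$ with $\xi^t=n^t$, again gives
\eqref{eq:G}, now with the cyclic values of $\nu$ and $\varepsilon$.

\emph{Solving for $H$.} Adding $\sigma$ and
$\delta\le\Lambda\rho+\varepsilon H$ to \eqref{eq:G} gives
$H\le A+2\sigma+3\Lambda\rho+3\varepsilon H$. As $\varepsilon\le1/5$, we have
$H\le\frac52(A+2\sigma+3\Lambda\rho)$, and so
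$2\varepsilon H\le A+3\Lambda\rho+10\varepsilon\sigma$. Substituting this in
\eqref{eq:G} proves \eqref{eq:main}.

Under \eqref{eq:schedule}, we have $\rho^2=O(1/T)$ and
$A^2=O(1/\sqrt{SKT}+\nu^2\sqrt{SK/T})$. Moreover $\varepsilon^2=O(SK/T)$ in the
uniform case and $\varepsilon^2=O(M^2SK/T)$ in the cyclic case. Squaring
\eqref{eq:main} gives \eqref{eq:r1}--\eqref{eq:r3}.
\end{proof}

\begin{remark}
The regularizer $\gamma R(\cdot,w^t)$ of FedMRUR is re-centered in each round,
whereas the analysis in \cite{fedmrur} treats $F_p$ as fixed. Our proof covers
the moving center as well. The function $R(\cdot,w^t)$ is $r$-smooth and is
minimized at $w^t$, so its gradient at $w$ has norm at most $r\|w-w^t\|$. Take
$F_p=f_p$ and $\Lambda=L+\gamma r$, and include the gradient of the regularizer
in $\beta_p^{t,k}$. Then \eqref{eq:beta} still holds, and this is the only
property of $\beta_p^{t,k}$ that we used.
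\end{remark}

\end{document}
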